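\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal decay and delayed output feedback for a sterile insect technique model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the sterile insect technique (SIT) model with young females can be driven to extinction when the wild population is viable. No control gives an exponential rate above an explicit number $c_*$. Every smaller rate is obtained, globally and for every environmental capacity, by a linear feedback on the male densities. No observer is needed, and the counts of wild males may be sampled, delayed and wrong by a bounded factor. Under an ordering of the death rates satisfied by the standard data, we settle the limiting case. For a continuous nondecreasing $w\ge1$, the decay $(1+t)w(1+t)e^{-c_*t}$ is achievable if and only if $\int_1^\infty dt/(tw(t))<\infty$, and a time-invariant output feedback then achieves it. Finally, when the young female stage is short, we compute the exact gain threshold of the linear law for every constant delay.
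\end{abstract}

\noindent\textbf{Keywords:} sterile insect technique; output feedback; optimal decay rate; measurement delay; global stabilization

\section{Introduction}
In the SIT, sterilized males are released so that part of the wild females lay eggs that do not hatch. Feedback laws adjust the releases to field measurements, which lets the effort decrease with the population. Such laws were built for impulsive releases with sparse measurements in \cite{BCDV}, and by backstepping in \cite{AAC,CR}.

Our starting point is the work of Agbo Bidi \cite{AB24} on the six-compartment model of \cite{EY,ADL}. Theorem 3.1 there gives global exponential stabilization by a backstepping state feedback. Theorem 5.1 there uses only the densities of wild and sterile males, through an observer. It requires an infinite environmental capacity, the feasibility of linear matrix inequalities, and exact instantaneous measurements. In both theorems the guaranteed rate is less than half the death rate of fertilized females.

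More is known for the simpler model without young females. Releases proportional to the wild males were proposed in \cite{AAC}, where their global stability was conjectured. Linear laws that also use the egg density are shown to be stabilizing in \cite{AB25}. Bliman \cite{B} gives piecewise linear laws and, for finite capacity, an output feedback based on interval observers (see also \cite{BB}). He also remarks that the death rates limit the speed of convergence. To our knowledge, the best achievable decay has not been determined in this literature.

Our results are in three parts. They concern the model of \cite{AB24}, with a viable wild population and a finite or infinite capacity. In the first part we identify the optimal rate $c_*$ and approach it by a static output feedback that tolerates bounded delays and bounded multiplicative errors (Theorem~\ref{thm:main}). In the second part, under the ordering \eqref{S} of the rates, an integral test describes the decay that is possible at the rate $c_*$ itself (Theorem~\ref{thm:test}). The test is the same for our output feedback and for arbitrary controls with full knowledge of the state. In the third part, under the condition \eqref{H} of a short young female stage, we find the gain that a delayed linear law needs for a prescribed rate (Theorem~\ref{thm:gain}).

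\section{Mosquito population dynamics}
The state is $X=(E,M,Y,F,U,M_s)\in[0,\infty)^6$. Its components are the densities of the aquatic stage, wild males, young females, fertilized females, females mated with sterile males, and sterile males. With the parameters of \cite{AB24}, put
\[
a=\nu_E+\delta_E,\quad b=\nu\nu_E,\quad b_M=(1-\nu)\nu_E,\quad d=\eta_2+\delta_Y,\quad \Delta=\eta_1-\eta_2,\quad \beta=\beta_E .
\]
The model with release rate $u\ge0$ and capacity $K\in(0,\infty]$ is
\begin{equation}\label{sys}
\begin{aligned}
\dot E&=\beta F(1-E/K)-aE, & \dot F&=\eta_1\kappa Y-\delta_FF,\\
\dot M&=b_ME-\delta_MM, & \dot U&=\eta_2(1-\kappa)Y-\delta_UU,\\
\dot Y&=bE-(d+\Delta\kappa)Y,\qquad & \dot M_s&=u-\delta_sM_s,
\end{aligned}
\end{equation}
where $\kappa=M/(M+M_s)$. As in \cite{AB24}, all rates are positive, $0<\nu<1$, $\Delta\ge0$, and the wild population is viable:
\begin{equation}\label{R0}
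B:=\beta b\eta_1>a\delta_F(d+\Delta).
\end{equation}
We do not need the assumption $\delta_s\ge\delta_M$ of \cite{AB24}.

A \emph{solution} is a nonnegative, locally absolutely continuous $X$ that satisfies \eqref{sys} almost everywhere, for some measurable $\kappa(t)\in[0,1]$ with $\kappa(M+M_s)=M$. For a continuous feedback this includes the Filippov solutions. The condition on $\kappa$ is preserved when $X$ converges locally uniformly and $\kappa$ converges weakly-$*$. Hence limits of solutions are solutions. Existence follows in the same way, by replacing $\kappa$ with $M/(M+M_s+1/n)$.

To allow a delay $\tau\ge0$, the initial data include a continuous nonnegative history of $M$ on $[-\tau,0]$. We write $|X|$ for the sum of the components, and
\[
\|X\|_t=|X(t)|+\max_{[t-\tau,t]}M .
\]
The origin is \emph{globally exponentially stable (GES) with rate $\gamma>0$} if, for some $C$, all solutions satisfy $\|X\|_t\le Ce^{-\gamma t}\|X\|_0$ for $t\ge0$. We set
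\[
c_*=\min\{a,\ \delta_F,\ d,\ \delta_M,\ \delta_U,\ \delta_s\}.
\]
For the results at the rate $c_*$ itself we assume that
\begin{equation}\label{S}
c_*=\min\{a,\delta_F\}\qquad\text{and}\qquad c_*<\min\{\max\{a,\delta_F\},\ d,\ \delta_M\}.
\end{equation}
This holds for the data of \cite{AB24} as soon as $\delta_U\ge\delta_F$.

\section{Global stabilization by an output feedback law}
We start with the limit on the rate. Except for the term $d$, it is the observation of \cite[Remark 2]{B}.

\begin{proposition}\label{prop:limit}
Whatever the control, no solution with $X(0)\in(0,\infty)^6$ satisfies $|X(t)|=o(e^{-c_*t})$ as $t\to\infty$.
\end{proposition}
\begin{proof}
All components stay positive. Suppose that $X(t)\to0$. Since $d+\Delta>\eta_1$, \eqref{R0} gives $\beta b>a\delta_F$. So $\beta b(1-E/K)\ge a\delta_F$ for large $t$. For such $t$,
\[
\dot E\ge-aE,\qquad \frac{d}{dt}\Big(Y+F+\frac baE\Big)\ge-dY\ge-d\Big(Y+F+\frac baE\Big).
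\]
Each of $M,F,U,M_s$ decays at most at its own death rate. Hence $\liminf e^{c_*t}|X(t)|>0$.
\end{proof}

The measurement of the wild males may be any measurable signal $y\ge0$ such that, for given $\tau\ge0$ and $L\ge1$,
\begin{equation}\label{meas}
y(t)\le L\max_{[t-\tau,t]}M\quad(t\ge0),\qquad y(t)\ge L^{-1}\min_{[t-\tau,t]}M\quad(t\ge\tau).
\end{equation}
This covers $y=M$, variable delays, sampled and held counts, and multiplicative errors.

Let $w:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. Define
\[
\varphi(t)=tw(t),\qquad \chi=w\circ\varphi^{-1},\qquad H(y,z)=y\,\chi(z/y)\ \ (y>0),\qquad H(0,z)=0 .
\]
For $y,z>0$ one also has $H(y,z)=z/\varphi^{-1}(z/y)$. Distinguishing whether $\varphi^{-1}(z/y)\le1$ or not, we get
\begin{equation}\label{Hb}
y\le H(y,z)\le w(1)y+z .
\end{equation}
Thus $H$ is continuous on $[0,\infty)^2$, homogeneous of degree one, and nondecreasing in each variable. For $0<\gamma\le c_*$ and $\lambda\ge1$, our feedback law is
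\begin{equation}\label{law}
u=(\delta_s-\gamma)M_s+H(\lambda y,M_s)\ \ge0 .
\end{equation}
A term like the first one appears in \cite{B}. For $w\equiv1$ the law is linear: $u=(\delta_s-\gamma)M_s+\lambda y$. We shall use the condition
\begin{equation}\label{Dini}
\int_1^\infty\frac{dt}{t\,w(t)}<\infty .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\tau\ge0$ and $L\ge1$. Assume that either
\begin{itemize}
\item[(a)] $0<\gamma<c_*$, or
\item[(b)] $\gamma=c_*$, and \eqref{S} and \eqref{Dini} hold.
\end{itemize}
There exist $\lambda_0$ and $C$ such that, for all $\lambda\ge\lambda_0$ and $K\in(0,\infty]$, every solution of \eqref{sys}, \eqref{meas}, \eqref{law} satisfies, for $t\ge0$,
\begin{align}
(E+M+Y+F)(t)&\le Ce^{-\gamma t}\|X\|_0,\label{est1}\\
\|X\|_t&\le C\lambda\,\varphi(1+t)\,e^{-\gamma t}\|X\|_0 .\label{est2}
\end{align}
In particular, for each $\gamma'\in(0,c_*)$, the linear law with $\gamma\in(\gamma',c_*)$ and $\lambda\ge\lambda_0$ makes the origin GES with rate $\gamma'$.
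\end{theorem}

In the rest of this section, constants do not depend on $\lambda$, on $K$ or on the solution. A tilde denotes multiplication by $e^{\gamma t}$. Put
\[
z=\tilde M_s/\lambda,\qquad \mu(t)=\max_{[0,t]}\tilde M,\qquad \omega=\min\{a,\delta_F\}-\gamma,\qquad T=\tau+1 .
\]
Then $\omega>0$ in case (a) and $\omega=0$ in case (b). By homogeneity, $\dot z=H(\tilde y,z)$, so $z$ is nondecreasing. Also $\kappa\le\tilde M/(\lambda z)$ where $z>0$.

\begin{lemma}\label{lem:key}
Assume (a) or (b). For each $R\ge1$ there is a constant $\Gamma(R)$ with the following property. If $t_0\ge0$, $t\ge t_0+T$ and $0<\mu(t)\le R\mu(t_0)$, then
\[
\int_{t_0+T}^te^{-\omega(t-s)}\kappa(s)\,ds\le\frac{\Gamma(R)}{\lambda}.
\]
\end{lemma}
\begin{proof}
From \eqref{meas} and $\dot M\ge-\delta_MM$ we get
\begin{equation}\label{ytilde}
C^{-1}\tilde M(s)\le\tilde y(s+\tau)\le C\mu(s+\tau)\qquad(s\ge0).
\end{equation}
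Since $\dot z\ge\tilde y$, it follows that $z(s+T)\ge C^{-1}\int_s^{s+1}\tilde M\ge\tilde M(s)/C_0$. As $z$ is nondecreasing, $z(t_0+T)\ge\mu(t_0)/C_0$. With $A=\mu(t)$, we therefore have on $[t_0+T,t]$
\begin{equation}\label{three}
z\ge\frac{A}{C_0R},\qquad \tilde y\le CA,\qquad \kappa\le\frac{C_0R}{\lambda}.
\end{equation}
This proves the lemma if $\omega>0$.

Let $\omega=0$. The last $\tau$ units of time contribute at most $\tau C_0R/\lambda$, so we may suppose that $t-\tau>t_0+T$. By \eqref{Hb} and \eqref{three}, $\dot z\le C'Rz$ on $[t_0+T,t]$. Hence $z(s+\tau)\le e^{C'R\tau}z(s)$ for $s\in[t_0+T,t-\tau]$. With \eqref{ytilde}, this gives
\[
\lambda\int_{t_0+T}^{t-\tau}\kappa\le\int_{t_0+T}^{t-\tau}\frac{\tilde M}{z}\le Ce^{C'R\tau}\int_{t_0+T+\tau}^{t}\frac{\tilde y}{z}.
\]
Since $\chi$ is nondecreasing, $\dot z\ge\tilde y\,\chi(z/(CA))$. The substitution $x=z/(CA)$ bounds the last integral by
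\[
\int_{1/(CC_0R)}^\infty\frac{dx}{x\chi(x)} .
\]
This is finite by \eqref{Dini}, because Fubini's theorem gives
\[
\int_{\varphi(1)}^\infty\frac{dx}{x\chi(x)}=\int_{\varphi(1)}^\infty\frac{\varphi^{-1}(x)}{x^2}\,dx=\frac1{\varphi(1)}+\int_1^\infty\frac{ds}{\varphi(s)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\|X\|_0$. If $N=0$, then $X\equiv0$ by \eqref{Hb} and Gronwall's lemma. Let $N>0$ and set
\[
W=\tilde E+\tilde M+\tilde Y+\tilde F,\qquad J(t)=\max_{0\le t'\le t}\int_0^{t'}e^{-\omega(t'-s)}\kappa(s)\tilde Y(s)\,ds .
\]

\emph{Step 1: $J$ controls the wild population.} We claim that
\begin{equation}\label{WJ}
W(t)+\mu(t)\le C(N+J(t)).
\end{equation}
Since $\delta_F-\gamma\ge\omega$, we have $\tilde F\le N+\eta_1J$. Next, $\dot{\tilde E}\le\beta\tilde F-(a-\gamma)\tilde E$. If $a>\gamma$, this gives $\tilde E\le C(N+J)$. If $a=\gamma$, then $\omega=0$ and $\delta_F>\gamma$, and the same bound follows from
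\[
\frac d{dt}\Big(\tilde E+\frac{\beta\tilde F}{\delta_F-\gamma}\Big)\le\frac{\beta\eta_1}{\delta_F-\gamma}\,\kappa\tilde Y .
\]
The bounds on $\tilde M$ and $\tilde Y$ follow because $\delta_M>\gamma$ and $d>\gamma$.

\emph{Step 2: the males control $J$.} The function $v=\tilde Y-(b/b_M)\tilde M$ satisfies
$\dot v\le-(d-\gamma)v+(b/b_M)(\delta_M-d)\tilde M$. Hence
\begin{equation}\label{Ymu}
\tilde Y(t)\le Ne^{-(d-\gamma)t}+C\mu(t).
\end{equation}
Fix $t$. The set of $s\in[0,t]$ with $\mu(s)>0$ is the union of the intervals
\[
I_j=\{s\in[0,t]:\ 2^{-j-1}\mu(t)<\mu(s)\le2^{-j}\mu(t)\},\qquad j\ge0 .
\]
On the first $T$ units of time of $I_j$ we use $\kappa\le1$. On the rest we use Lemma~\ref{lem:key} with $R=2$. Thus $\int_{I_j}e^{-\omega(t-s)}\kappa\,ds\le T+\Gamma(2)$. Summing over $j$,
\[
\int_0^te^{-\omega(t-s)}\kappa(s)\mu(s)\,ds\le2(T+\Gamma(2))\mu(t).
\]
Together with \eqref{Ymu}, this gives
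\begin{equation}\label{Jmu}
J(t)\le C(N+\mu(t)).
\end{equation}

\emph{Step 3: $\mu$ is bounded.} We have $\mu(0)\le N$. Suppose that $\mu(t_0)=N$ for some $t_0$, since otherwise $\mu<N$ at all times. By \eqref{WJ} and \eqref{Jmu}, $W(t_0)+J(t_0)\le CN$. Whatever the control, $\dot W\le CW$. Therefore
\[
J(t_0+T)+\mu(t_0+T)\le C_1N .
\]
Let $R\ge1$, and let $t\ge t_0+T$ satisfy $\mu(t)\le RN$. By \eqref{Ymu} and Lemma~\ref{lem:key},
$J(t)\le C_1N+CRN\,\Gamma(R)/\lambda$. Then \eqref{WJ} yields
\[
\mu(t)\le C_2N\big(1+R\,\Gamma(R)/\lambda\big),
\]
where $C_2\ge\max\{1,C_1\}$ does not depend on $R$. Choose $R=3C_2$ and $\lambda_0=\max\{1,R\,\Gamma(R)\}$. For $\lambda\ge\lambda_0$ and $t\ge t_0+T$, the bound $\mu(t)\le3C_2N$ implies $\mu(t)\le2C_2N$. By continuity, $\mu\le2C_2N$ at all times. Now \eqref{WJ} and \eqref{Jmu} give \eqref{est1}.

\emph{Step 4: the remaining components.} Since $\delta_U\ge\gamma$, we have $\tilde U\le C(1+t)N$. By \eqref{meas} and Step 3, there is $A=CN$ with $\tilde y\le A$ and $z(0)\le A$. The nondecreasing function $x=z/A$ satisfies $\dot x\le\chi(x)$, so $x(t)\le1+t\chi(x(t))$. With $s=\varphi^{-1}(x(t))$, this reads $sw(s)\le1+tw(s)$. Hence $s\le1+t$ and $z(t)\le A\varphi(1+t)$. This proves \eqref{est2}.
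\end{proof}

\begin{remark}
The sterile males need not be measured. In \eqref{law}, replace $M_s$ by the solution of $\dot{\hat M}_s=u-\delta_s\hat M_s$, $\hat M_s(0)=0$. Then $M_s=\hat M_s+M_s(0)e^{-\delta_st}$, and the proof applies with $z=e^{\gamma t}\hat M_s/\lambda$.
\end{remark}

\section{Optimal decay at the limiting rate}
The factor $\varphi(1+t)$ in \eqref{est2} reflects a real obstruction. For the wild population to decay at the rate $c_*$, the ratio $M_s/M$ has to grow fast enough.

\begin{theorem}\label{thm:test}
Assume \eqref{S}. Let $K\in(0,\infty]$, let $w\ge1$ be continuous and nondecreasing, and let $\varphi(t)=tw(t)$. The following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{Dini} holds.
\item[(ii)] For all $\tau\ge0$, $L\ge1$ and all sufficiently large $\lambda$, the law \eqref{law} with $\gamma=c_*$ gives \eqref{est2} for every solution and every measurement satisfying \eqref{meas}.
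\item[(iii)] For some control, some solution with $F(0)>0$ satisfies $|X(t)|=O\big(\varphi(1+t)e^{-c_*t}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). Tildes now denote multiplication by $e^{c_*t}$, constants may depend on the solution, and all inequalities are for large $t$.

Both $E$ and $F$ are positive for $t>0$. If $K<\infty$, then $E\le\max\{K,E(0)\}$, so $Y$ and $F$ are bounded. For small $\varepsilon>0$, $\dot E$ is then below a negative constant whenever $E\ge(1-\varepsilon)K$. So, for every $K$, eventually $1-E/K\ge\varepsilon$ and
\[
\varepsilon\beta F-aE\le\dot E\le\beta F-aE .
\]

Let $G=\tilde F$ if $c_*=\delta_F$, and $G=\tilde E$ if $c_*=a$. Then $G$ is positive and nondecreasing. Follow the cycle $E\to Y\to F\to E$, starting from $G$. By \eqref{S}, the two other variables have positive damping, so they are at most $CG$. It follows that $\dot G\le CG$, and hence $G(t-1)\ge G(t)/C$.

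If $x,g\ge0$ and $\dot x\ge g-Cx$, then $x(t)\ge e^{-C}\inf_{[t-1,t]}g$. This gives $\tilde E\ge G/C$, and then $\tilde M,\tilde Y\ge G/C$. By (iii),
\[
\kappa\tilde Y=\frac{\tilde M\tilde Y}{\tilde M+\tilde M_s}\ge\frac{G^2}{C\varphi(1+t)} .
\]
If $G=\tilde F$, then $\dot G=\eta_1\kappa\tilde Y$. If $G=\tilde E$, the same lower bound passes to $\tilde F$, and $\dot G\ge\varepsilon\beta\tilde F$. In both cases
\[
-\frac d{dt}\,\frac1G\ge\frac1{C\varphi(1+t)} .
\]
Since $1/G>0$, integration gives \eqref{Dini}.
\end{proof}

\begin{remark}
Under \eqref{S}, no control gives the decay $e^{-c_*t}$, or even $t\log t\;e^{-c_*t}$, from a state with $F(0)>0$. The decay $t(\log t)^{1+\varepsilon}e^{-c_*t}$ is obtained for every $\varepsilon>0$ with $w(t)=(\log(e+t))^{1+\varepsilon}$. The choice $w(t)=1+t$ gives the decay $t^2e^{-c_*t}$ with the explicit function $H(y,z)=\frac12\big(y+\sqrt{y^2+4yz}\big)$.
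\end{remark}

\section{Exact gain for the delayed linear feedback}
The proof of Theorem~\ref{thm:main} does not give the least gain. We now compute it for
\begin{equation}\label{lin}
u(t)=(\delta_s-p)M_s(t)+\lambda M(t-\tau),\qquad 0<p\le\delta_s,\quad\lambda>0 .
\end{equation}
This family contains the linear laws of Section 3 with constant delay and, for $p=\delta_s$, the law $u=\lambda M(t-\tau)$. We assume that the young female stage is short:
\begin{equation}\label{H}
d\ge\max\{a,\ \delta_F+p,\ 2\delta_M\}.
\end{equation}
By \eqref{R0}, the equation $(r+a)(r+\delta_F)(r+d+\Delta)=B$ has a unique positive root $r_0$. For $r>-\min\{c_*,p\}$, set
\[
\Theta(r)=\frac{B-(r+a)(r+\delta_F)(r+d+\Delta)}{(r+a)(r+\delta_F)(r+d)},\qquad \Lambda(r)=e^{r\tau}(r+p)\,\Theta(r).
\]
Both functions have the sign of $r_0-r$. For $K=\infty$, $\Theta(r)$ is the constant ratio $M_s/M$ under which the population grows at rate $r$. The hypothesis $\mathcal R(\theta)<1$ of \cite{AB24} reads $\theta>\Theta(0)$.

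\begin{theorem}\label{thm:gain}
Assume \eqref{H}, and let $K\in(0,\infty]$ and $\tau\ge0$. The origin is GES for \eqref{sys}, \eqref{lin} if and only if
\[
\lambda>\lambda_*:=\max_{[0,r_0]}\Lambda .
\]
Moreover, let $0<\gamma<\min\{c_*,p\}$. The origin is GES with rate $\gamma$ if $\lambda>\max_{[-\gamma,r_0]}\Lambda$, and it is not if $\lambda<\max_{[-\gamma,r_0]}\Lambda$.
\end{theorem}

We first exclude nonzero solutions that are bounded on $(-\infty,0]$, and then rescale. This way of deriving decay from a Liouville property is classical; see for instance \cite{PQS}.

Write $D=d/dt$. For $\alpha>0$ and $g$ bounded on $(-\infty,0]$, the only bounded solution of $(D+\alpha)v=g$ is
\[
(D+\alpha)^{-1}g=\int_0^\infty e^{-\alpha s}g(\cdot-s)\,ds .
\]
These operators preserve order and commute with $D$. We need two more elementary facts.

\begin{lemma}\label{lem:pos}
Let $\alpha>0$, and let $v$ be bounded and Lipschitz on $(-\infty,0]$.
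\begin{itemize}
\item[(i)] If $\dot v\ge-\alpha v$ almost everywhere on $\{v<0\}$, then $v\ge0$.
\item[(ii)] Let $Q(s)=s^2+2\sigma s+q_0$ with $q_0>0$ and $\sigma\ge\alpha$. If $v\in W^{3,\infty}$ and $Q(D)(D+\alpha)v\ge0$, then $v\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $v(t_0)<0$, then $v(t)\le e^{\alpha(t_0-t)}v(t_0)$ for all $t\le t_0$, which contradicts boundedness.

(ii) If the roots of $Q$ are real, they are negative, and we invert three factors of first order. If they are $-\sigma\pm i\xi$ with $\xi>0$, then $v$ is the convolution of $Q(D)(D+\alpha)v$ with
\[
\frac{e^{-\alpha t}}{\xi}\int_0^te^{-(\sigma-\alpha)s}\sin(\xi s)\,ds,\qquad t\ge0 .
\]
This kernel is nonnegative because $e^{-(\sigma-\alpha)s}$ is nonincreasing.
\end{proof}

In the next statement the coefficients of \eqref{sys} are regarded as independent numbers subject to \eqref{R0}. All are positive, except that $\Delta\ge0$.

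\begin{proposition}\label{prop:liou}
Assume that $d\ge\max\{a,\delta_F,p\}$ and $2\delta_M\le a+\delta_F+d$. If $K<\infty$, assume also that $d\ge\delta_F+p$. If $\lambda>\lambda_*$, every bounded solution of \eqref{sys}, \eqref{lin} on $(-\infty,0]$ is zero.
\end{proposition}
\begin{proof}
Bars denote suprema. If $\bar E=0$, all components vanish, so suppose that $\bar E>0$. If $M(t)=0$, then $E=0$ on $(-\infty,t]$, and so $Y(t)=0$. We may therefore take $\kappa=0$ wherever $M=0$. Let $k$ be the essential supremum of $\kappa$. We shall reach a contradiction by bounding $\kappa$ by a smaller constant.

\emph{Step 1: comparison with the constant $k$.} Put
\[
d_k=d+\Delta k,\qquad Z=(D+d_k)^{-1}(bE),\qquad \zeta=(D+d_k)^{-1}\big((k-\kappa)Y\big)\ge0 .
\]
Then $Y=Z+\Delta\zeta$, and
\begin{equation}\label{kY}
\kappa Y=kY-(D+d_k)\zeta=kZ-(D+d)\zeta .
\end{equation}
Hence $(D+\delta_F)(F+\eta_1\zeta)=\eta_1kZ-\eta_1(d-\delta_F)\zeta\le\eta_1kZ$. It follows that $\bar F\le\eta_1kb\bar E/(\delta_Fd_k)$.

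Let $q=1-E/K$. Lemma~\ref{lem:pos}(i) gives $q\ge0$. So $\dot E\le\beta\bar F-(a+\beta\bar F/K)E$, which implies $a\bar E\le\beta\bar F(1-\bar E/K)$. Combining the two bounds,
\begin{equation}\label{star}
Bk\,q(t)\ge a\delta_Fd_k\qquad(t\le0).
\end{equation}
Therefore $k>0$, and $P(s)=(s+a)(s+\delta_F)(s+d_k)-Bk$ has a root $\rho\ge0$. This root satisfies $\Theta(\rho)=1/k-1\ge0$, so $\rho\le r_0$.

\emph{Step 2: the logistic term.} Differentiating the equation for $E$ gives
\begin{equation}\label{second}
(D+a)(D+\delta_F)E=\beta\eta_1q\,\kappa Y-\beta F\dot E/K .
\end{equation}
We claim that
\begin{equation}\label{Gineq}
G:=\beta\eta_1kZ-(D+a)(D+\delta_F)E\ \ge\ \beta\eta_1q\,(D+d)\zeta .
\end{equation}
For $K=\infty$ this follows from \eqref{kY}, with equality. Let $K<\infty$.

Consider $v_1=\dot E+\delta_FqE$. Where $v_1<0$ we have $\dot E<0$, and so $D(qE)\ge q\dot E$. Using $\dot F\ge-\delta_FF$, we get there
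\[
\dot v_1\ge-\delta_F\beta Fq-\frac{\beta F}K\dot E-a\dot E+\delta_Fq(\beta Fq-aE)=-\Big(a+\frac{\beta F}K\Big)v_1\ge-av_1 .
\]
By Lemma~\ref{lem:pos}(i), $v_1\ge0$. Consequently
\begin{equation}\label{qdot}
v_2:=\dot E+\delta_FE\ge0,\qquad \dot q\le\delta_Fq .
\end{equation}
Next consider $v_3=\dot E+\delta_Fd_kZ/b$. Where $v_3<0$ we have $\dot E<0$, so \eqref{second} gives $\dot v_2\ge-av_2$. There,
\[
(D+d_k)v_3=\dot v_2-\delta_F\dot E+d_kv_2\ge(d_k-a)v_2\ge0 .
\]
Thus $v_3\ge0$. Where $\dot E<0$ we also have $\beta Fq\le aE$, and \eqref{star} yields
\[
-\beta F\dot E\le\frac{aE}{q}\cdot\frac{\delta_Fd_kZ}{b}\le\beta\eta_1kZE .
\]
The inequality between the outer terms is trivial where $\dot E\ge0$. So the right side of \eqref{second} is at most $\beta\eta_1\big(q\kappa Y+(1-q)kZ\big)$. With \eqref{kY}, this proves \eqref{Gineq}.

\emph{Step 3: the sterile males grow at rate at most $\rho$.} Let $g=\beta\eta_1q\zeta\ge0$. Since $(D+d_k)\zeta\ge0$, \eqref{Gineq} gives $G\ge-\Delta kg$. Moreover,
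\[
q(D+d)\zeta=(D+p)(q\zeta)+\big((d-p)q-\dot q\big)\zeta\ge(D+p)(q\zeta).
\]
Here we used \eqref{qdot} if $K<\infty$, and $q\equiv1$ if $K=\infty$. Hence $G_1:=(D+p)^{-1}G\ge g$, and
\[
(D+d_k)G_1=G+(d_k-p)G_1\ge(d-p)g\ge0 .
\]
By the definitions of $G$ and $Z$, the left side equals $-P(D)(D+p)^{-1}E$.

Let $\Sigma=\lambda(D+p)^{-1}M\in W^{4,\infty}$. Then $M_s(t)=\Sigma(t-\tau)$ and $(D+\delta_M)\Sigma=\lambda b_M(D+p)^{-1}E$. Write $P(s)=(s-\rho)Q(s)$. We have shown that
\[
Q(D)(D+\delta_M)(\rho\Sigma-\dot\Sigma)\ge0 .
\]
The polynomial $Q$ has positive coefficients, and its coefficient of $s$ is $a+\delta_F+d_k+\rho\ge2\delta_M$. Lemma~\ref{lem:pos}(ii) gives $\dot\Sigma\le\rho\Sigma$.

\emph{Step 4: conclusion.} We obtain
\[
\lambda M=\dot\Sigma+p\Sigma\le(\rho+p)\Sigma\le(\rho+p)e^{\rho\tau}M_s .
\]
Since $\lambda>\Lambda(\rho)$, we have $M_s\ge\theta M$ for a constant $\theta>\Theta(\rho)=1/k-1$. So $\kappa\le1/(1+\theta)<k$ almost everywhere, a contradiction.
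\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\emph{Sufficiency.} If $\lambda>\lambda_*$, then $\lambda>\max_{[-\gamma,r_0]}\Lambda$ for small $\gamma$. It is thus enough to prove that the latter inequality gives the rate $\gamma$. Suppose that it does not. Then there are solutions $X_n$ and times $t_n$ such that, with $\varepsilon_n=\|X_n\|_{t_n}$,
\[
e^{\gamma t_n}\varepsilon_n=\max_{0\le t\le t_n}e^{\gamma t}\|X_n\|_t>n\|X_n\|_0 .
\]
All solutions satisfy $\|X\|_t\le Ce^{Ct}\|X\|_0$, so $t_n\to\infty$.

Suppose that $K<\infty$. Then $E(t)\le K+E(0)e^{-at}$, and the other equations give $\|X\|_t\le C(K+e^{-\gamma t}\|X\|_0)$. Therefore
\[
\|X_n\|_{t_n+t}\le C(K+e^{-\gamma t}\varepsilon_n/n)\qquad(-t_n\le t\le0).
\]
Taking $t=0$ shows that $(\varepsilon_n)$ is bounded. By Ascoli's theorem, the translates $X_n(t_n+\cdot)$ are relatively compact for locally uniform convergence. Their limits are bounded solutions on $(-\infty,0]$, which vanish by Proposition~\ref{prop:liou}. Hence $\varepsilon_n\to0$.

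For every $K$, the functions $X_n(t_n+\cdot)/\varepsilon_n$ thus solve the system with capacities $K/\varepsilon_n$ that are infinite or tend to infinity. They are bounded by $e^{-\gamma t}$ on $[-t_n,0]$. A subsequence converges to a solution $X$ on $(-\infty,0]$ with infinite capacity, such that $\|X\|_0=1$ and $e^{\gamma t}X$ is bounded.

The function $e^{\gamma t}X$ solves the same closed loop, with $a,d,\delta_F,\delta_M,\delta_U,p$ lowered by $\gamma$ and with gain $\lambda e^{\gamma\tau}$. For this system, $\Lambda(r)$ becomes $e^{\gamma\tau}\Lambda(r-\gamma)$ and $r_0$ becomes $r_0+\gamma$. The other hypotheses of Proposition~\ref{prop:liou} follow from \eqref{H} and $\gamma<a$. So $X=0$, a contradiction.

\emph{Necessity.} Suppose that $\Lambda(r)=\lambda$ for some $r\in(-\min\{c_*,p\},r_0)$. Let $\kappa=1/(1+\Theta(r))$ and $Y_r=b/(r+d+\Delta\kappa)$. Substitution shows that
\[
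X_r(t)=e^{rt}\Big(1,\ \frac{b_M}{r+\delta_M},\ Y_r,\ \frac{r+a}\beta,\ \frac{\eta_2(1-\kappa)Y_r}{r+\delta_U},\ \frac{b_M\Theta(r)}{r+\delta_M}\Big)
\]
is a positive solution for $K=\infty$. For $K<\infty$, take the solution whose initial data are $\varepsilon$ times those of $X_r$, and divide it by $\varepsilon$. The result solves the system with capacity $K/\varepsilon$. It tends to $X_r$ on compact intervals as $\varepsilon\to0$, since the equations are smooth where $M>0$. In both cases, GES with rate $\gamma$ forces $r\le-\gamma$.

Recall that $\Lambda(r_0)=0$. If $\lambda\le\lambda_*$, such an $r$ exists in $[0,r_0)$. If $\lambda<\max_{[-\gamma,r_0]}\Lambda$, one exists in $(-\gamma,r_0)$. This proves both negative statements.
\end{proof}

\subsection{Numerical values}
The data of \cite{AB24} give
\[
a=0.08,\quad \delta_F=0.04,\quad d=0.74,\quad \Delta=0.3,\quad \delta_M=0.1,\quad \delta_s=0.12,\quad B=0.245,
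\]
with time in days. The value of $\delta_U$ is not listed there, and we take $\delta_U=\delta_F$. Then \eqref{S} holds, and \eqref{H} holds for all $p\le\delta_s$. The optimal rate is $c_*=0.04$. With the tuning used in \cite{AB24}, the rate guaranteed there is about $0.011$.

Take $p=\delta_s$, that is, $u=\lambda M(t-\tau)$. We have $r_0<0.36$, and on $[0,r_0]$, since $p\ge a$,
\[
\frac{\Lambda(r)}{\Lambda(0)}\le\frac{e^{r\tau}}{(1+r/\delta_F)(1+r/d)} .
\]
The right side is log-convex and equals $1$ at $r=0$. For $\tau\le7$ it is less than $1$ at $r=0.36$. So, for delays of up to one week, $\lambda_*=\delta_s\Theta(0)\approx12.25$. The stability condition is then the hypothesis $\mathcal R(\theta)<1$ of \cite{AB24}, with $\theta=\lambda/\delta_s$. For long delays, $\tau^{-1}\log\lambda_*\to r_0$. For $\tau=0$ the function $\Lambda$ is decreasing up to $r_0$, and $\Lambda(-0.03)<62$. Hence the law $u=62M$ has the rate $0.03$.

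\section{Conclusion}
For the SIT model with young females, the supremum of the achievable exponential rates is $c_*$. A static linear feedback on the males approaches it for every capacity, even with delayed and inaccurate counts. Under \eqref{S}, the decay at the limiting rate is governed by the test \eqref{Dini}, and knowledge of the full state does not improve it. Under \eqref{H}, the gain threshold of the linear law with constant delay is the maximum of an explicit function of one variable. When \eqref{H} fails, Theorem~\ref{thm:main} still provides stabilizing gains, but we have not determined the least one. The exact correction to $e^{-c_*t}$ when \eqref{S} fails is also left open.

\end{document}
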